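# The Utility Cost of Insensitive Microaggregation

Claude

*Autonomous unpublished manuscript*

**Abstract** Soria-Comas, Domingo-Ferrer, Sánchez and Martínez obtain differentially private data sets by adding noise to the centroids of an *insensitive* microaggregation, in which modifying one record changes each cluster by at most one record. They left open how close such clusters can come to those of unconstrained microaggregation. We study this for $n=mk$ records and $m\ge2$ clusters of size $k$, measuring loss by the sum of distances to the centroids. For every metric domain with $N$ values, we give a randomized insensitive algorithm whose expected loss on each data set is $O(\log N\log m)$ times the optimum. For $k\ge5$ and $N\ge m^4$, some domain forces this factor on every insensitive algorithm. On ultrametric domains the factor is $O(\log m)$, which is optimal for $k\ge5$ and $N\ge2m$. With two or more continuous attributes and $k\ge5$, no deterministic insensitive algorithm has a bounded factor, and for the sum of squared errors no randomized one does.

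**Keywords** Privacy-preserving data publishing, Differential privacy, k-Anonymity, Insensitive microaggregation, Information loss

## 1 Introduction

Microaggregation makes a data set k-anonymous by grouping similar records into clusters of size $k$ and publishing the centroids. Its appeal is that it adapts to the data: if the records form tight groups, little is lost.

Soria-Comas et al. [17] proposed carrying this advantage over to differential privacy. If modifying a record changes each cluster by at most one record, each cluster mean moves by at most $1/k$ of the diameter of the domain, and noise can be calibrated accordingly. They called such a microaggregation *insensitive* and built it from fixed total orders on the domain.

The error of their release has two parts, one due to noise and one due to microaggregation. They bound the first. For the second, they rely on the hypothesis that microaggregation still exploits the structure of the data once it is made insensitive. In their experiments, insensitive clusters are less homogeneous than ordinary ones, and their first proposal for future work is to narrow that gap.

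We therefore ask how small the gap can be made by any insensitive algorithm, whether or not it is built from total orders.

### 1.1 Contribution and plan of this paper

Call an algorithm *$\rho$-competitive* if, on every data set, its expected sum of distances to the centroids is at most $\rho$ times that of the best partition into clusters of size $k$. There are $m\ge2$ clusters, and the domain has $N$ values.

- Every finite metric domain admits an $O(\log N\log m)$-competitive insensitive algorithm, for every $k$ (Theorem 1). It uses a random seed, which may be public, and it is insensitive for each seed. The guarantee has no additive term. For ultrametric domains the factor is $O(\log m)$.
- Both factors are optimal for $k\ge5$ (Theorem 2). The factor $\log m$ is necessary for one nominal attribute with $N\ge2m$ categories. The factor $\log N\log m$ is necessary for some metric whenever $N\ge m^4$.
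- Randomization and the choice of loss both matter (Theorem 3). With two continuous attributes and $k\ge5$, no deterministic insensitive algorithm is competitive, and no insensitive algorithm is competitive for the sum of squared errors. If also $k\ge32\sqrt m$, every deterministic one has squared error of the worst-case order on data arbitrarily close to being k-anonymous already.

Section 2 gives related work and background. Section 3 presents the algorithm and applies it to private data release. Section 4 proves the matching lower bounds. Section 5 treats numerical attributes, and Section 6 concludes. The results are theoretical, and constants are not optimized.

## 2 Related work and background

### 2.1 Related work

The closest work is [17], which characterizes insensitivity within one scheme, where each cluster takes the first $k$ remaining records in some order. Later work reduces the noise by microaggregating attributes separately [16] or by using a different stability requirement [11]. Boedihardjo et al. [3] obtain private synthetic data from microaggregation with unequal cluster sizes, and Cohen et al. [5] analyze successive slices with noisy sizes. Approximation guarantees exist for unconstrained microaggregation [6]. We know of none for multivariate insensitive microaggregation.

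Feldman et al. [9] use random trees and noisy counts for instance-optimal private density estimation. That approach needs no partition into equal clusters, and our lower bounds do not apply to it.

Technically, the nearest problem is memoryless assignment, in which $m$ labels must be assigned to $m$ items so that replacing an item changes few labels. Berger et al. [2] show that random preference lists give $O(\log m)$ expected changes, and we borrow this device. Kuszmaul [12] proves a lower bound that matches up to lower-order factors. We need the sharp order and prove it in Proposition 6. The idea of summing over scales is, as we recall it, also present in [12].

Charikar [4] and Li and Anantharam [13] couple distributions on a metric space at nearly optimal transport cost. These couplings impose neither exact counts nor a limit of one change per cluster. Our comparison with the optimum follows the tree argument of [4], and our use of expanders follows [14].

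Section 5 rests on a discrete form of the fact that planar point sets have no continuous canonical ordering [7]. Its rounding step resembles the purification of equilibria in Lipschitz games [1].

### 2.2 Background on insensitive microaggregation

Let $(U,d)$ be a metric domain and let $n=mk$ with $m\ge2$. A data set is a tuple $X=(x_1,\dots,x_n)\in U^n$. Records are identified by their indices, so two records with equal values are still different records. A microaggregation algorithm $M$ partitions the records into $m$ clusters of size $k$.

**Definition 1 (Insensitivity [17])** A deterministic algorithm $M$ is insensitive if, whenever $X$ and $X'$ differ only in record $i_0$, there is a bijection between their clusters under which corresponding clusters share at least $k-1$ records other than $i_0$. A randomized algorithm is insensitive if it is a data-independent distribution over deterministic insensitive algorithms.

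**Definition 2 (Loss)** The loss of $M$ on $X$ is
$$L(M,X)=\sum_{C\in M(X)}\ \min_{c\in U}\sum_{i\in C}d(x_i,c).$$
Its minimum over all partitions into clusters of size $k$ is $OPT(X)$. The algorithm is $\rho$-competitive if $\mathbb E\,L(M,X)\le\rho\,OPT(X)$ for all $X$.

In the terminology of [17], $L$ is the total marginality of the centroids. For numerical data we also consider $SSE(M,X)$, the sum of squared Euclidean distances to the cluster means, and its minimum $SSE^*(X)$ over the same partitions.

Averaging over centroids taken from the cluster, and using the triangle inequality, gives
$$\frac1{2k}\sum_{i,i'\in C}d(x_i,x_{i'})\le\min_{c\in U}\sum_{i\in C}d(x_i,c)\le\frac1k\sum_{i,i'\in C}d(x_i,x_{i'}),\tag{1}$$
where the double sums run over ordered pairs.

### 2.3 Background on metrics and topology

We use three known facts.

**Fact 1** [8]. For every metric $d$ on $N\ge2$ points, one can sample in polynomial time an ultrametric $d_T\ge d$ with $\mathbb E\,d_T(x,y)\le O(\log N)\,d(x,y)$ for all $x,y$.

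**Fact 2** (Expanders; see [10]). There is a constant $\gamma>0$ such that, for all large $N$, some regular graph of fixed degree on $N$ vertices has the following property. Every vertex set separates the ends of a random edge with probability at least $\gamma$ times the probability that it separates two independent uniform vertices.

**Fact 3.** Let $G:\mathbb R^r\to\mathbb R^r$ be continuous and let $T>0$. Suppose that, for each $p$, adding $T$ to the $p$-th argument negates $G_p$ and preserves the other components. Then $G$ has a zero.

Indeed, $G$ is a section of a sum of $r$ line bundles on the torus $(\mathbb R/T\mathbb Z)^r$, one Möbius bundle per coordinate. The top Stiefel–Whitney class is the product of the $r$ generators, which is nonzero. Hence every section vanishes somewhere [15, §4].

## 3 Near-optimal insensitive microaggregation through random service times

**Theorem 1** *Let $U$ be finite. Suppose that a random ultrametric $d_T\ge d$ satisfies $\mathbb E\,d_T(x,y)\le\kappa\,d(x,y)$ for all $x,y$. Then, for all $k\ge1$ and $m\ge2$, Algorithm 1 below is insensitive and $O(\kappa\log m)$-competitive. In particular, the factor is $O(\log N\log m)$ on every domain with $N\ge2$ values, and $O(\log m)$ on every finite ultrametric domain.*

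The ultrametric case includes the semantic distance of [17] on the leaves of a tree taxonomy whose leaves all have the same depth.

### 3.1 The algorithm

In [17], clusters choose records. Here, regions of the domain choose clusters. A region receives some places in each cluster and hands them out to its subregions, which are served in random order.

One round of this process can amplify deviations from multiples of $k$ by a factor of order $\log m$, and we cannot afford that factor at every scale. So a subregion that has waited too long is replaced by its own, much smaller, subregions. Deviations that arise late are then passed only to regions of small diameter.

Set $b=128$ and $\lambda=\ln(2b)$. Draw $d_T$, let $\Delta_0$ be its diameter, and put $\Delta_\ell=\Delta_0b^{-\ell}$. The *nodes* of level $\ell\ge0$ are the classes of the equivalence relation $d_T(x,y)\le\Delta_\ell$. The same set at two levels counts as two nodes, so the nodes form an infinite tree with root $U$. For a node $v$ of level $\ell$, write $\Delta_v=\Delta_\ell$, and let $n_v$ be the number of records with values in $v$.

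For every non-root node $w$, independently draw an exponential variable $\xi_w$ of mean 1 and a uniform ordering $\pi_w$ of the clusters $1,\dots,m$.

- The node $w$ is *kept* if $\xi_w<\lambda$, and *skipped* otherwise. The root is kept.
- The *owner* of a kept non-root node is its nearest kept proper ancestor.
- If $s$ nodes lie strictly between a kept node $w$ and its owner, its *service time* is $t_w=s\lambda+\xi_w$.
- The root is *used*. So is every node owned by a used node that contains more than one value.

Outside an event of probability zero, which we discard, service times are distinct and the nodes owned by each kept node partition it. There are finitely many used nodes. All these random objects are independent of $X$, and together they form the seed.

**Algorithm 1** Insensitive microaggregation with random service times

```
let X be a data set with n = mk records
let y(v,j) denote the number of places of cluster j given to node v

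y(root,j) ← k for j = 1,...,m
for each used node v, owners first, do
    if v contains a single value then
        list the records with that value by increasing index
        give the first y(v,1) to cluster 1,
            the next y(v,2) to cluster 2, and so on
    else
        a_j ← y(v,j) for j = 1,...,m
        for each node w owned by v, by increasing t_w, do
            q ← n_w
            for each cluster j, in the order π_w, do
                y(w,j) ← min(a_j, q)
                a_j ← a_j − y(w,j);  q ← q − y(w,j)
            end for
        end for
    end if
end for
```

By induction, $\sum_jy(v,j)=n_v$ for every used node, and every cluster receives exactly $k$ records. When the seed is generated as needed, the expected running time is polynomial in $n$ and in the size of the distance table of $U$.

### 3.2 Insensitivity

Algorithm 1 solves a linear assignment problem, so the standard alternating-path argument applies to it.

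**Proposition 1** *For every seed, Algorithm 1 is insensitive, with cluster $j$ corresponding to cluster $j$.*

*Proof.* Call a map $z$ from records to clusters feasible if it gives $k$ records to each cluster. Let $y_z(w,j)$ count the records with values in $w$ that $z$ sends to $j$.

Form a vector $V(X,z)$ by listing the numbers $y_z(w,j)$, for used non-root $w$, in the order in which the algorithm sets $y(w,j)$. Then append $-z(1),\dots,-z(n)$. Different maps give different vectors, and
$$V(X,z)=\sum_iV_i(x_i,z(i))$$
for functions $V_i$ that depend only on the seed.

The output maximizes $V(X,z)$ lexicographically. Indeed, if a feasible $z$ agrees with the algorithm on all entries before $(w,j)$, then $y_z(w,j)$ is at most the current $a_j$ and at most the current $q$. Once all counts are fixed, the rule for single values maximizes the appended entries.

Let $X,X'$ differ only in record $i_0$, with outputs $z,z'$. For every $i\ne i_0$ with $z(i)\ne z'(i)$, draw an arc from $z(i)$ to $z'(i)$. Suppose the arcs of a set $I$ of records form a directed cycle. Exchanging $z$ and $z'$ on $I$ keeps both feasible. Therefore
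$$\sum_{i\in I}\big(V_i(x_i,z'(i))-V_i(x_i,z(i))\big)$$
is lexicographically negative by optimality of $z$, and positive by optimality of $z'$. This is impossible, so the graph is acyclic.

At cluster $j$, out-degree minus in-degree equals $\mathbf 1[j=z'(i_0)]-\mathbf 1[j=z(i_0)]$. Hence the graph is empty or is a simple path from $z'(i_0)$ to $z(i_0)$. Cluster $z(i_0)$ loses no unmodified record, and every other cluster loses at most one. □

### 3.3 Information loss

Fix $X$ and, until the final step, fix $d_T$. Write $\langle a\rangle$ for the distance from an integer $a$ to the nearest multiple of $k$. This function is even and subadditive. For a used node $v$, define its *imbalance* and, if it contains several values, the imbalance of the counts below it:
$$F(v)=\sum_j\langle y(v,j)\rangle,\qquad B(v)=\sum_{w\text{ owned by }v}\langle n_w\rangle .$$
The root has imbalance zero.

Call a node $w$ *heavy* if $n_w>k/2$. We first bound the chance that a heavy node takes places from a given cluster.

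**Proposition 2** *Let $a_1,\dots,a_m\in[0,k]$ have sum $R>0$, and let $q>k/2$. In a uniform ordering, the probability that the terms preceding $a_j$ sum to less than $q$ is at most $5q/R$.*

*Proof.* Let $S_l$ be the sum of the terms preceding $a_l$. If $S_j<q$, exchanging the positions of $j$ and $l$ gives an ordering with $S_l<q+k$. Thus $\Pr[S_j<q]\le\Pr[S_l<q+k]$ for every $l$.

Multiply by $a_l$ and sum over $l$. In every ordering, the terms with $S_l<q+k$ have total less than $q+2k$. So $R\Pr[S_j<q]\le q+2k\le5q$. □

The next proposition is the core of the analysis. Imbalance may grow by a logarithmic factor, but imbalance weighted by diameter contracts.

**Proposition 3** *Let $H=1+\ln(2m)$. Condition on the variables of all nodes that are not proper descendants of $v$, and suppose that $v$ is used and contains several values. With sums over the nodes $w$ owned by $v$,*
$$\mathbb E\sum_wF(w)\le\mathbb E B(v)+10H\big(F(v)+\mathbb EB(v)\big),\tag{2}$$
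$$\mathbb E\sum_w\Delta_wF(w)\le\tfrac12\Delta_v\big(F(v)+\mathbb EB(v)\big).\tag{3}$$

*Proof.* The conditioning determines $y(v,\cdot)$ and leaves the variables below $v$ with their original distribution.

*One service.* Let $a_j$ be the capacities just before $w$ is served. Put
$$G(w)=\sum_{j:\,y(w,j)>0}\langle a_j\rangle$$
if $w$ is heavy, and $G(w)=0$ otherwise. Then
$$F(w)\le\langle n_w\rangle+2G(w).\tag{4}$$
If $w$ is not heavy, this follows from $F(w)\le n_w=\langle n_w\rangle$. If $w$ is heavy, each contributing cluster except the last gives all its $a_j$ places. The last gives $n_w$ minus their sum, and subadditivity yields (4).

Let $\Phi(t)=\sum_j\langle a_j\rangle$, evaluated at time $t$. A service empties all contributing clusters except the last, whose new capacity is the sum of their old capacities, its own included, minus $n_w$. So the service increases $\Phi$ by at most $\langle n_w\rangle$. Hence
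$$\Phi(t)\le F(v)+\sum_{w:\,t_w\le t}\langle n_w\rangle\le F(v)+B(v).\tag{5}$$

*The process in time.* At time $t\in[s\lambda,(s+1)\lambda)$, call $w$ *waiting* if it is a descendant $s+1$ levels below $v$, all nodes strictly between them are skipped, and $\xi_w>t-s\lambda$. The waiting nodes partition the unserved values of $v$. Their counts $n_w$ therefore sum to the remaining capacity $R=\sum_ja_j$.

Given the history, each waiting node is served at rate 1, and its ordering $\pi_w$ is still uniform. If a heavy node $w$ is served at time $t$, Proposition 2 bounds the expectation of $G(w)$ by $5n_w\Phi(t^-)/R$.

Let $\tau$ be the supremum of the times at which a heavy node is waiting, with $\tau=0$ if there are none. Summing the rates gives, for every bounded measurable $\omega\ge0$,
$$\mathbb E\sum_w\omega(t_w)G(w)\le5\,\mathbb E\int_0^\tau\omega(t)\Phi(t)\,dt.\tag{6}$$

*Proof of (3).* Take $\omega(t)=\Delta_vb^{-1-\lfloor t/\lambda\rfloor}$. Then $\omega(t_w)=\Delta_w$ and $\int_0^\infty\omega=\Delta_v\lambda/(b-1)$. By (4)–(6), the left side of (3) is at most
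$$\Big(\frac1b+\frac{10\lambda}{b-1}\Big)\Delta_v\big(F(v)+\mathbb EB(v)\big).$$
The coefficient is less than $0.45$.

*Proof of (2).* Let $\sigma$ be time zero or one of the successive service times, and condition on the history up to $\sigma$. Ancestors of heavy nodes are heavy. So, if $\tau>\sigma+x$, some heavy node is waiting at time $\sigma+x$.

The corresponding level has fewer than $2m$ heavy nodes. For a given one to be waiting, it and its ancestors must escape service throughout $(\sigma,\sigma+x]$, which has probability at most $e^{-x}$. Thus the conditional expectation of $(\tau-\sigma)_+$ is at most
$$\int_0^\infty\min(1,2me^{-x})\,dx=H.$$
By (5),
$$\mathbb E\int_0^\tau\Phi(t)\,dt\le\mathbb E\Big[F(v)\tau+\sum_w\langle n_w\rangle(\tau-t_w)_+\Big]\le H\big(F(v)+\mathbb EB(v)\big).$$
Now apply (4), and (6) with $\omega=1$. □

*Proof of Theorem 1.* Insensitivity is Proposition 1. Define
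$$Z=\mathbb E\sum_{v\text{ used}}\Delta_vF(v),\qquad A=\mathbb E\sum_{v\text{ used},\,|v|>1}\Delta_vB(v).$$
Since $F(v)\le n_v$, we have $Z\le n\sum_\ell\Delta_\ell<\infty$. Summing (3) over $v$, and recalling that the root has imbalance zero, gives $Z\le(Z+A)/2$. Hence $Z\le A$.

Take two records of cluster $j$ with different values. They lie in different nodes owned by the deepest used node $v$ that contains both, and their distance is at most $\Delta_v$. We also have $y(k-y)/k\le\langle y\rangle$ for $0\le y\le k$. By (1),
$$L(M,X)\le\sum_{v\text{ used},\,|v|>1}\Delta_v\sum_{w\text{ owned by }v}F(w).$$
Inequality (2) then gives
$$\mathbb EL(M,X)\le A+10H(Z+A)\le21HA.$$

For the owner of $w$ to be $s+1$ levels above it, $s$ specified nodes must be skipped. This has probability $(2b)^{-s}$. Summing over all non-root nodes,
$$A\le\sum_w\langle n_w\rangle\Delta_w\sum_{s\ge0}b^{s+1}(2b)^{-s}=2b\sum_w\Delta_w\langle n_w\rangle.$$

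Let $x_i^*$ be the centroid of record $i$ in an optimal partition. In the data set $(x_i^*)$, every node has a count divisible by $k$. Therefore, at level $\ell$,
$$\sum_w\langle n_w\rangle\le2\,\big|\{i:d_T(x_i,x_i^*)>\Delta_\ell\}\big|.$$
Multiplying by $\Delta_\ell$ and summing the geometric series gives
$$\sum_w\Delta_w\langle n_w\rangle\le4\sum_id_T(x_i,x_i^*).$$
Finally, averaging over $d_T$ yields $\mathbb EL(M,X)\le168\,bH\kappa\,OPT(X)$. □

### 3.4 Differentially private data sets

Algorithm 1 can replace the microaggregation step of [17] with no increase in the noise bound.

**Corollary 1** *Let $U\subset\mathbb R^D$ have $N\ge2$ values and diameter $\Delta$ in the $\ell_1$ distance. Run Algorithm 1, add independent Laplace noise of scale $m\Delta/(k\varepsilon)$ to each coordinate of each cluster mean, and publish $k$ copies of each noisy mean in cluster order. The release is $\varepsilon$-differentially private, even if the seed is public. The expected average distance from a record to its noisy mean is at most*
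$$O(\log N\log m)\,\frac{OPT(X)}n+\frac{D\Delta\,n}{k^2\varepsilon}.$$

*Proof.* By Proposition 1, modifying a record moves each mean by at most $\Delta/k$. The vector of means has $\ell_1$-sensitivity at most $m\Delta/k$, so the Laplace mechanism gives privacy for each seed.

By convexity and (1), the sum of distances to the means is at most $2L(M,X)$. The noise added to one mean has expected norm $Dm\Delta/(k\varepsilon)$. Apply Theorem 1. □

## 4 Optimality among all insensitive algorithms

**Theorem 2** *Let $k\ge5$ and $m\ge2$. There is an absolute constant $c>0$ for which the following hold, for randomized as well as deterministic algorithms.*

*(a) On a domain of $N\ge2m$ values at mutual distance 1, every $\rho$-competitive insensitive algorithm has $\rho\ge\frac13\lfloor\log_2m\rfloor$.*

*(b) For every $N\ge m^4$, there is a metric domain with $N$ values on which every $\rho$-competitive insensitive algorithm has $\rho\ge c\log N\log m$.*

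The proof shows that an insensitive algorithm implicitly labels its clusters. Labels must sometimes pass from one value to another, and a cluster is inhomogeneous while its label is in transit.

### 4.1 Insensitive algorithms label their clusters

**Proposition 4** *Let $M$ be deterministic and insensitive on any domain, with $k\ge5$. Its clusters can be numbered $C_1(X),\dots,C_m(X)$ so that $|C_j(X)\setminus C_j(X')|\le1$ for all $j$ whenever $X,X'$ differ in one record.*

*Proof.* Since $k-1>k/2$, the bijection in Definition 1 is unique. Follow these bijections around a closed walk of at most four modifications. A cluster returns to one that shares at least $k-4>0$ records with it, hence to itself.

Fix a data set $X^0$ and number its clusters. Let $X^{(l)}$ agree with $X$ in the first $l$ records and with $X^0$ in the rest. Number the clusters of $X$ by following the bijections along $X^{(0)},\dots,X^{(n)}$.

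Suppose $X,X'$ differ in record $i$. Their paths agree up to step $i-1$. The triangle $X^{(i-1)},X^{(i)},X'^{(i)}$ shows that their numberings correspond at step $i$. The squares $X^{(l)},X^{(l+1)},X'^{(l+1)},X'^{(l)}$ carry this correspondence to step $n$. □

Call a data set *perfect* if it has $m$ distinct values, each occurring $k$ times. Its optimal loss is zero. On a finite domain, a competitive algorithm therefore has, almost surely, zero loss on all perfect data sets. Fix a seed with this property, and number the clusters as in Proposition 4.

A perfect data set with value set $S$ gives a bijection $f_S:S\to\{1,\dots,m\}$, which sends each value to the number of its cluster. This bijection depends only on $S$. Indeed, any two perfect data sets with value set $S$ are connected by exchanges of the values of two records. After one exchange, a cluster retains at least $k-3>0$ records with its former value. Having zero loss, it still consists of the records with that value.

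For a set $B$ of $m-1$ values and distinct $u,v\notin B$, define
$$h_B(u,v)=\big|\{w\in B:f_{B\cup\{u\}}(w)\ne f_{B\cup\{v\}}(w)\}\big|.$$

**Proposition 5** *Let $M$ be insensitive and $\rho$-competitive on a finite domain, with $k\ge5$. If the values in $B$ are at distance at least $R$ from each other and from $u$ and $v$, then*
$$R\ \mathbb E\,h_B(u,v)\le\rho\,d(u,v).$$

*Proof.* Fix a data set $Y$ with $k$ records at each value of $B$, $\lceil k/2\rceil$ records at $u$, and $\lfloor k/2\rfloor$ at $v$. Then $OPT(Y)\le\lfloor k/2\rfloor d(u,v)$.

Let $w$ be counted by $h_B(u,v)$, and let $j=f_{B\cup\{u\}}(w)$. The data set $Y$ is $\lfloor k/2\rfloor$ modifications away from a perfect one on $B\cup\{u\}$. So $C_j(Y)$ contains at least $\lceil k/2\rceil$ records with value $w$.

It is also $\lceil k/2\rceil$ modifications away from a perfect one on $B\cup\{v\}$, in which cluster $j$ has no record with value $w$. So $C_j(Y)$ contains at least $\lfloor k/2\rfloor$ records with other values.

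Pairing records of the two kinds shows that this cluster has loss at least $\lfloor k/2\rfloor R$. Different values $w$ give different clusters. Hence $L(M,Y)\ge\lfloor k/2\rfloor R\,h_B(u,v)$, and we take expectations. □

### 4.2 How many labels must change

**Proposition 6** *Let $U$ be finite with $|U|\ge2m$, and choose any bijection $f_S:S\to\{1,\dots,m\}$ for each $m$-subset $S$. For uniformly random $B$ and distinct $u,v\notin B$,*
$$\mathbb E\,h_B(u,v)\ge\tfrac13\lfloor\log_2m\rfloor.$$

*Proof.* View $f_S$ as a set of pairs (value, label). Let $\varphi(t)$ be the mean of $|f_S\setminus f_{S'}|$ over all $S,S'$ with $|S\setminus S'|=t$. Then $\varphi(t)\ge t$ and $\varphi(1)=1+\mathbb Eh_B(u,v)$. It suffices to prove
$$\frac{\varphi(t)}t-\frac{\varphi(2t)}{2t}\ge\frac13\qquad(2t\le m),\tag{7}$$
and to sum over $t=1,2,4,\dots$.

Choose uniformly disjoint sets $Q_0,\dots,Q_4$, with $|Q_0|=m-2t$ and the other four of size $t$. Consider the six sets $S_{\{a,a'\}}=Q_0\cup Q_a\cup Q_{a'}$, indexed by the two-element subsets of $\{1,2,3,4\}$. Two indices are *opposite* if they are disjoint, and *adjacent* otherwise. There are three opposite pairs and twelve adjacent pairs.

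The *pattern* of a pair (value, label) is the set of indices at which it belongs to the bijection. A *star* is a pattern consisting of the three indices that contain a given $a$. Call a pattern *regular* if it is empty, full, a star or the complement of a star. Let $I$ be the number of pairs (value, label) with irregular patterns.

A pattern of size $p$ that separates $o$ opposite pairs separates $p(6-p)-o$ adjacent pairs. The latter number minus $2o$ is $p(6-p)-3o$. This is zero for regular patterns. It is 2 for $p\in\{1,5\}$, at least 2 for $p\in\{2,4\}$, and 6 for irregular patterns with $p=3$. Since $|f_S\setminus f_{S'}|$ is half the size of the symmetric difference,
$$12\varphi(t)-6\varphi(2t)\ge\mathbb EI.\tag{8}$$

Give weight $+1$ to stars, $-1$ to their complements, and 0 to all other patterns. We sum the weights in two ways.

For a fixed label, the nonempty patterns partition the six indices. Their weights sum to zero unless exactly one has nonzero weight. In that case, the remaining three indices are split among at least two irregular patterns. So the absolute value of the sum is at most half the number of irregular patterns of that label. Summing over labels, the total weight is at most $I/2$.

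The same bound holds for a fixed value in $Q_0$. For a value in $Q_a$ with $a\ge1$, the nonempty patterns partition a star. Either there is one pattern, of weight 1, or there are at least two, all irregular. Summing over values, the total weight is at least $4t-I/2$.

Thus $I\ge4t$, and (8) gives (7). □

### 4.3 Combining the two logarithms

*Proof of Theorem 2.* Part (a) follows from Propositions 5 and 6 with $R=1$.

For (b), we may assume that $N$ exceeds an absolute constant, since otherwise (a) suffices. Let $U$ be the graph of Fact 2 with its shortest-path metric. Its degree is fixed, so there is an integer $R=\Omega(\log N)$, with $R\ge1$, such that every ball of radius $R$ has at most $N^{1/8}$ vertices.

Fix a seed and an $(m-1)$-set $B$. For $u\notin B$, let $\chi_u$ be the restriction of $f_{B\cup\{u\}}$ to $B$. For $u\in B$, let $\chi_u$ be any labeling of $B$. Extend $h_B$ to all pairs of vertices by
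$$h_B(u,v)=\frac12\sum_{w\in B}\sum_j\big|\mathbf 1[\chi_u(w)=j]-\mathbf 1[\chi_v(w)=j]\big|.$$
Each term indicates whether a fixed vertex set separates $u$ from $v$. By Fact 2, the mean of $h_B$ over edges is at least $\gamma$ times its mean over independent pairs.

Two independent vertices are distinct and outside $B$ with probability at least $1/2$. Averaging over uniform $B$ and applying Proposition 6 gives, for a uniform directed edge $(u,v)$,
$$\mathbb E\,h_B(u,v)\ge\frac\gamma6\lfloor\log_2m\rfloor.$$

Call $(B,u,v)$ *good* if $u\notin B$ and all distances between distinct points of $B\cup\{u\}$ exceed $R$. The probability of not being good is at most $m^2N^{-7/8}$. Since $h_B\le m$, such triples contribute at most $m^3N^{-7/8}\le N^{-1/8}$ to the expectation. For large $N$, the good triples therefore contribute at least $\frac\gamma{12}\lfloor\log_2m\rfloor$.

This holds for almost every seed. Hence, for some good triple, the expectation of $h_B(u,v)$ over the seed is at least $\frac\gamma{12}\lfloor\log_2m\rfloor$. Proposition 5 applies to this triple with $d(u,v)=1$, and gives $\rho\ge\frac\gamma{12}R\lfloor\log_2m\rfloor$. □

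Allowing clusters larger than $k$ does not avoid Theorem 2. Zero loss on a perfect data set requires $m$ clusters, and insensitivity preserves the number of clusters. So every cluster has size exactly $k$ on every data set.

## 5 Limits for numerical attributes

For one numerical attribute, sorting is both insensitive and optimal. With two attributes, two tight groups of records can exchange places without ever approaching each other. Their labels must then be exchanged somewhere along the way.

We use the Euclidean distance on $[0,1]^D$ and put $W=n\,m^{-2/D}$. For fixed $D\ge2$, squared error $O(W)$ is attainable on all data sets by cutting the order of a Hilbert curve into consecutive clusters, which is insensitive by [17]. Indeed, the curve is $1/D$-Hölder, so the $D$-th powers of the cluster diameters have bounded sum.

**Theorem 3** *Let $k\ge5$, $m\ge2$, $D\ge2$ and $0<\delta\le1$. There is a family of data sets in $[0,1]^D$, using at most $6m/\delta$ values altogether, all with $SSE^*(X)\le\delta^2W$, such that the following hold. Here $M$ is any insensitive algorithm on a domain containing those values, and $c>0$ is an absolute constant.*

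*(a) If $M$ is deterministic and $\rho$-competitive, then $\rho\ge1/(24m\delta)$.*

*(b) Some $X$ in the family has $\mathbb E\,SSE(M,X)\ge c\,\delta W$.*

*(c) If $M$ is deterministic and $k\ge32\sqrt m$, some $X$ in the family has $SSE(M,X)\ge c\,W$.*

*Proof.* Put $r=\lfloor m/2\rfloor\ge m/3$, $h=m^{-1/D}/8$ and $q=\lceil\pi/\delta\rceil$.

*The family.* Divide the cube into $\lceil m^{1/D}\rceil^D$ equal subcubes, whose sides are at least $4h$. In $r$ of them, draw a circle of radius $h$ around the center. Assign $2k$ records to each circle. If $m$ is odd, keep the remaining $k$ records as one group at the origin.

On each circle, start with a group $A$ of $k$ records at angle 0 and a group $B$ of $k$ records at angle $\pi$. Define a sequence of states in two phases.

1. Perform $q$ rounds, each advancing every record by the angle $\pi/q$. A round has $k$ steps, each moving one record of $A$ and one of $B$.
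2. In $k$ further steps, exchange the original members of $A$ with those of $B$, one pair at a time. The two records exchange both their positions and their groups.

After $T=(q+1)k\le6k/\delta$ steps, every record has its initial value, and the names $A,B$ are interchanged. Extend the sequence to all integers by letting state $\theta+T$ be state $\theta$ with the names interchanged. Every step modifies two records and replaces at most one member of each group.

Choosing a state on each circle gives data sets $X(\theta)$, for $\theta\in\mathbb Z^r$. They use at most $qm+1\le6m/\delta$ values. Every group has diameter at most $\delta h$ and is at distance at least $h$ from all other records. In particular,
$$OPT(X(\theta))\le n\delta h,\qquad SSE^*(X(\theta))\le\delta^2W.$$

*Split circles are costly.* Fix the seed and number the clusters as in Proposition 4. A group is *intact* if some cluster contains more than $11k/12$ of its records. A circle is *split* if one of its groups is not intact.

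Each record of a non-intact group shares its cluster with at least $k/12$ records from outside the group. The squared error of a cluster is $\frac1{2k}\sum_{i,i'\in C}\|x_i-x_{i'}\|^2$. By this identity and (1), if $s$ circles are split, then
$$L\ge skh/24,\qquad SSE\ge skh^2/24.\tag{9}$$

*Proof of (a).* Vary the state of one circle, with the others fixed. Suppose a group is intact in two consecutive states. The cluster that held most of it in the first state holds more than $11k/12-3$ of its records in the second. As $2\cdot11k/12-3>k$, no other cluster can hold more than $11k/12$. So the group keeps its label.

If the circle were never split, both groups would keep their labels, which are distinct, through $T$ steps. But after $T$ steps the data set is the same and the groups are interchanged. Hence each period contains a split state. By (9), $\rho\,n\delta h\ge kh/24$.

*Proof of (b).* For circle $p$, with groups $A,B$, define
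$$\alpha_j=\Big(\frac{3|C_j\cap A|}k-2\Big)_+,\quad\beta_j=\Big(\frac{3|C_j\cap B|}k-2\Big)_+,\quad g_p(\theta)=\sum_{j,l}\operatorname{sgn}(j-l)\,\alpha_j\beta_l.$$
Each of $\alpha,\beta$ has at most one nonzero entry. These entries are at most 1 and have different indices. If the circle is not split, both exceed $3/4$, so $|g_p|>9/16$. Adding $T$ to $\theta_p$ negates $g_p$, and adding $T$ to another coordinate preserves it.

A step in any coordinate changes each $|C_j\cap A|$ and each $|C_j\cap B|$ by at most 3. So it changes each of $\alpha,\beta$ by at most $18/k$ in $\ell_1$ norm, and it changes $g_p$ by at most $36/k$.

Fix all coordinates except $\theta_p$. We claim that circle $p$ is split in at least $k/64$ states of each period. For $k\le64$, this was shown in (a). Otherwise, either all states are split, or $g_p$ crosses the interval $[-9/16,9/16]$ in the $T$ steps following an unsplit state. The crossing takes at least $k/32-1\ge k/64$ states, all split.

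For uniform $\theta\in\{0,\dots,T-1\}^r$, each circle is therefore split with probability at least $k/(64T)\ge\delta/384$. This holds for every seed. By (9), some $\theta$ has
$$\mathbb E\,SSE(M,X(\theta))\ge\frac{r\delta}{384}\cdot\frac{kh^2}{24}\ge c\,\delta W.$$

*Proof of (c).* For $\theta\in\mathbb R^r$, round each coordinate independently to an adjacent integer, preserving its mean. Call the result $\Theta$, and put $G_p(\theta)=\mathbb E\,g_p(\Theta)$. The map $G$ satisfies the hypotheses of Fact 3, so it vanishes at some $\theta$.

At that point $g_p(\Theta)$ has mean zero. The Efron–Stein inequality bounds its variance by $r(36/k)^2/4$. By Chebyshev's inequality,
$$\Pr\big[|g_p(\Theta)|>9/16\big]\le\frac{1024\,r}{k^2}\le\frac12.$$
Thus some outcome of $\Theta$ has at least $r/2$ split circles, and (9) completes the proof. □

As $\delta\to0$, parts (a) and (b) give the unbounded factors announced in the introduction. Part (a) also gives planar domains with at most $N$ values, for every $N\ge6m$, on which deterministic algorithms need a factor $\Omega(N/m^2)$. Theorem 1 achieves $O(\log N\log m)$ on the same domains.

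The condition in (c) is equivalent to $k^3\ge1024n$. For large $n$, it covers the range $k\ge\sqrt n$ recommended in [17]. In that range, with $D$ fixed, a promise that the data are almost k-anonymous does not improve the order of the squared error that a deterministic insensitive algorithm can guarantee.

## 6 Conclusions

For the sum of distances, the worst-case cost of insensitivity over domains with $N$ values is a factor $\Theta(\log N\log m)$, provided that $k\ge5$ and $N\ge m^4$. On ultrametric domains it is $\Theta(\log m)$, provided that $k\ge5$ and $N\ge2m$. One randomized algorithm attains both bounds and can be used with the noise calibration of [17]. For two or more continuous attributes and $k\ge5$, no fixed choice of total orders can give a bounded factor.

Three questions remain open.

- Our lower bounds do not cover $k<5$, because Proposition 4 needs a cluster to survive four modifications.
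- We do not determine the optimal factor for general metrics with $N<m^4$, or for particular domains such as numerical grids.
- Corollary 1 improves the microaggregation error and keeps the noise bound of [17]. We do not know whether the factor of Theorem 1 is compatible with a much smaller total sensitivity.
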